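# Convexity of Stochastic Knapsack Problems with Dependent Rows: A Prékopa Theorem for Infinitely Divisible Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study knapsack problems with a joint probabilistic constraint in which the items have independent, nonnegative, infinitely divisible size vectors. The rows may be dependent, and the 0-1 variables are relaxed by taking convolution powers. The main theorem concerns such distributions when they depend on a decision. The probability of satisfying a system of packing inequalities is jointly logconcave in the decision and the capacities, for all systems and all convolution powers, if and only if the Lévy measure of the violation set is always jointly convex. From it we derive three convexity results, each valid for any number of rows and every probability level. First, we characterize the convolution semigroups for which every problem made of independent one-parameter groups of rows is convex. Second, for arbitrarily different items with logconvex Lévy tails, which include multivariate gamma sizes built from common factors, the relaxation is convex in the logarithms of the variables. If the items have the same factor composition up to a ratio $\kappa$, it is convex in the original variables up to a dilation by Specht's ratio of $\kappa$, and this constant is best possible. Third, the multiperiod problem generated by a scalar semigroup with a decreasing Lévy density is convex.

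**Keywords:** stochastic programming; probabilistic constraints; multidimensional knapsack problem; logconcavity; infinite divisibility

## 1 Introduction.

Convexity of probabilistic constraints usually comes from the theorem of Prékopa [13], in which a fixed logconcave distribution is given and the decision moves a convex set. A knapsack problem with random sizes has the opposite structure. The set of admissible loads is fixed, and the decision changes the distribution of the load.

Yoda & Prékopa [22], extending work of Fortz & Poss [5], found convex formulations for this situation. If the sizes in a row belong to one convolution family, the load has a parameter that is linear in the 0-1 variables, and it suffices to show that its distribution function is logconcave in that parameter. They did so by separate calculations for the gamma, Poisson, binomial and, on a restricted range, normal families. Their convexity results assume independent rows and a single parameter in each row. For associated rows they use the product of the row probabilities as a conservative substitute.

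Both assumptions are restrictive. A project that overruns its budget tends to overrun its labor allowance too, and different projects have different scales. In this paper we ask what convexity remains without these assumptions. For nonnegative infinitely divisible sizes, Theorem 3.1 reduces the question to a convexity property of the Lévy measure. The following results are based on it.

- Suppose that the rows form independent groups, with dependence inside each group, and that in each group the item sizes are convolution powers of one multivariate distribution. All such problems are convex if and only if the Lévy measure has *convex tails* (Theorem 4.1). Every self-decomposable distribution on the orthant qualifies.
- Suppose that the items have arbitrary Lévy measures with *logconvex tails*. Then the probability is jointly logconcave in the capacities and the logarithms of the variables (Theorem 4.2). This covers all nonnegative linear combinations of independent gamma, lognormal or Pareto variables, including the multivariate gamma distribution of Prékopa & Szántai [15].
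- Suppose in addition that the factor compositions of the items agree up to a ratio $\kappa$. Then an explicit convex set lies between the relaxed feasible set and its dilation by a constant $\sigma(\kappa)$. For example, $\sigma(2)<1.062$. No smaller constant works, even for gamma sizes (Theorem 4.3).
- Suppose that the rows are cumulative consumptions of one resource over several periods, generated by a semigroup with a decreasing Lévy density. Then the problem is convex in the original variables for arbitrary consumption profiles (Theorem 4.4).

The necessity statements refer to all constraint matrices and capacities. A particular system, such as the independent Poisson rows of [22], can be convex without our conditions. We do not treat normal or binomial sizes, and we make no claim about the complexity of the integer problem.

The case of one row is known in reliability theory, where logconcavity in the convolution parameter means that a first passage time has an increasing failure rate. See Esary, Marshall & Proschan [4], Abdel-Hameed [1] and Sangüesa, Badía & Cha [16], and see [2] for logconcavity in the capacity. For multivariate shock models and jump processes, Marshall & Shaked [9] and Shaked & Shanthikumar [19] proved the weaker property of an increasing failure rate *average*, which does not give convexity. A geometric relative of Theorem 4.1 is the result of Nayar & Tkocz [12] that the coordinate projections of a permutation invariant unconditional convex body have a logconcave sequence of volumes. Convexity theorems for random technology matrices, such as [7, 14, 23], concern the relaxation in which the sizes are multiplied by the variables, and typically need a sufficiently high probability level.

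Our condition on the Lévy measure is a version, for convex lower sets, of the complemented Brunn–Minkowski inequality of Milman & Rotem [10]. The proof of Theorem 3.1 adapts the classical level-set proof of the Prékopa–Leindler inequality; compare [8] for product measures. Monotone logconcave test functions were used earlier by Savits [18].

Section 2 states the models. Section 3 proves the logconcavity theorem, and Section 4 applies it to the models. Section 5 gives examples.

## 2 Formulations of the problem.

### 2.1 Knapsack problem with infinitely divisible item sizes.

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and "increasing" and "decreasing" are meant in the weak sense. For $\lambda\in(0,1)$ and points $y_0,y_1$ we write $y_\lambda=(1-\lambda)y_0+\lambda y_1$. A function $f\ge0$ is *logconcave* if $f(y_\lambda)\ge f(y_0)^{1-\lambda}f(y_1)^\lambda$ always holds, and *logconvex* if the reverse inequality always holds.

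A *Lévy measure* is a measure $\nu$ on $\mathbb R_+^d$ with no mass at $0$ and $\int\min(1,|z|)\,\nu(dz)<\infty$. Let $X[\nu]$ be the sum of the points of a Poisson process with intensity $\nu$. Every infinitely divisible distribution on $\mathbb R_+^d$ is that of a nonnegative constant vector plus some $X[\nu]$ (see [17]). An independent sum $X[\nu]+X[\nu']$ is distributed as $X[\nu+\nu']$.

Throughout, $A$ denotes a nonnegative matrix with $d$ columns and any finite number $m$ of rows. Item $j$ has value $v_j$ and size vector $\xi_j=c_j+AX[\nu_j]$ with $c_j\ge0$. Different items are independent. Given capacities $W>0$ and a level $q\in(0,1)$, the problem is

$$\text{maximize }\sum_{j=1}^n v_jx_j\quad\text{subject to}\quad \mathbb P\Big(\sum_{j=1}^n\xi_jx_j\le W\Big)\ge q,\quad x\in\{0,1\}^n. \tag{2.1}$$

At 0-1 points the probability in (2.1) equals

$$F(x):=\mathbb P\Big(\sum_jx_jc_j+AX\Big[\sum_jx_j\nu_j\Big]\le W\Big), \tag{2.2}$$

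which is defined and decreasing on all of $\mathbb R_+^n$. For gamma and Poisson sizes this is the extension used in [22]. The relaxed feasible set is

$$\mathcal S:=\{x\in[0,1]^n: F(x)\ge q\}.$$

We will use two elementary facts.

**Lemma 2.1.**

1. *If $f(y,b)$ is jointly logconcave and increasing in $b$, and $h$ has concave components, then $f(y,h(y))$ is logconcave.*
2. *Suppose that $Y_N(y)\to Y(y)$ in distribution for each $y$. If $\mathbb P(Y_N(y)\le W)$ is logconcave in $y$ for all $N$ and all $W>0$, then so is $\mathbb P(Y(y)\le W)$.*

*Proof.* Part 1 follows from the definitions. For part 2, apply the hypothesis at $W+\delta\mathbf 1$. The portmanteau theorem gives
$$\mathbb P(Y(y_\lambda)\le W+\delta\mathbf 1)\ge \mathbb P(Y(y_0)\le W)^{1-\lambda}\,\mathbb P(Y(y_1)\le W)^\lambda.$$
Now let $\delta\downarrow0$. □

### 2.2 Problem with one-parameter groups of dependent rows.

Fix a Lévy measure $\nu$. Suppose that the rows are divided into independent groups $k=1,\dots,r$, and that item $j$ has size $w_{kj}c^k+A^kX[w_{kj}\nu]$ in group $k$, where $w_{kj}\ge0$. Then

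$$F(x)=\prod_{k=1}^rG_k\Big(\sum_jw_{kj}x_j\Big), \tag{2.3}$$

where each $G_k$ has the form

$$G(t)=\mathbb P(tc+AX[t\nu]\le W),\qquad t\ge0, \tag{2.4}$$

with its own $A$, $c\ge0$ and $W>0$. In [22] each group is a single row. The form (2.3) also describes a multiple knapsack problem in which every knapsack has several dependent dimensions: the groups are the knapsacks, and the variables are the assignments of items to knapsacks.

### 2.3 Problem with heterogeneous items.

Let $\mu_1,\dots,\mu_r$ be Lévy measures, called factors, with deterministic parts $c^1,\dots,c^r\ge0$. Suppose that $\nu_j=\sum_kp_{kj}\mu_k$ and $c_j=\sum_kp_{kj}c^k$ with $p_{kj}\ge0$. Then $F(x)=\Phi(p(x),W)$, where $p_k(x)=\sum_jp_{kj}x_j$ and

$$\Phi(p,W):=\mathbb P\Big(\sum_kp_kc^k+AX\Big[\sum_kp_k\mu_k\Big]\le W\Big). \tag{2.5}$$

Every instance of (2.1) has this form, with one factor per item.

### 2.4 Multiperiod problem.

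Let $d=1$ and $c\ge0$. In period $i$, item $j$ consumes the amount $w_{ij}c+X[w_{ij}\nu]$, where $w_{ij}\ge0$ and all amounts are independent. Unused capacity is carried over, so the total consumption in periods $1,\dots,i$ must be at most $W_i>0$ for every $i$. (See [6] for multiperiod knapsack problems with deterministic sizes.) Let $Y$ be the increasing Lévy process with drift $c$ and Lévy measure $\nu$, and put

$$\Psi(t):=\mathbb P\big(Y(t_i)\le W_i,\ i=1,\dots,m\big),\qquad 0\le t_1\le\dots\le t_m. \tag{2.6}$$

Then $F(x)=\Psi(t(x))$ with $t_i(x)=\sum_{l\le i}\sum_jw_{lj}x_j$.

## 3 Logconcavity of infinitely divisible distributions.

### 3.1 The logconcavity theorem.

For $b\in(0,\infty)^m$ define the *tail function*

$$T_\nu^A(b):=\nu\{z:Az\not\le b\}.$$

It is finite and decreasing, and $T_\nu^A(b+\delta\mathbf 1)\uparrow T_\nu^A(b)$ as $\delta\downarrow0$. For a family of Lévy measures $\nu_y$ indexed by a convex set $D$, consider the condition

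$$(y,b)\mapsto T^A_{\nu_y}(b)\ \text{ is convex on }D\times(0,\infty)^m\text{ for every }A. \tag{3.1}$$

By a *lower set* we mean a nonempty closed convex set $K\subseteq\mathbb R_+^d$ such that $0\le z'\le z\in K$ implies $z'\in K$. We write $K^c=\mathbb R_+^d\setminus K$. If $a^Tz\le\beta$ is valid on a lower set, then so is $(a^+)^Tz\le\beta$, where $a^+$ is the positive part of $a$. By separation, every lower set therefore has a representation

$$K=\{z\ge0: a_k^Tz\le\beta_k,\ k=1,2,\dots\},\qquad a_k\ge0,\ \beta_k\ge0. \tag{3.2}$$

**Lemma 3.1.** *Assume (3.1). If $K_0,K_1,K$ are lower sets with $K\supseteq(1-\lambda)K_0+\lambda K_1$, then*
$$\nu_{y_\lambda}(K^c)\le(1-\lambda)\nu_{y_0}(K_0^c)+\lambda\nu_{y_1}(K_1^c).$$

*Proof.* Represent $K$ by (3.2) and put $h_{ik}=\sup_{z\in K_i}a_k^Tz\ge0$. Then $(1-\lambda)h_{0k}+\lambda h_{1k}\le\beta_k$, so these numbers are finite. Apply (3.1) to the matrix with rows $a_1,\dots,a_N$ and the vectors $b_i=(h_{ik}+1/N)_{k\le N}$. This gives
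$$\nu_{y_\lambda}\{z:a_k^Tz>\beta_k+1/N\text{ for some }k\le N\}\le(1-\lambda)\nu_{y_0}(K_0^c)+\lambda\nu_{y_1}(K_1^c).$$
The sets on the left increase to $K^c$. □

**Lemma 3.2.** *For $b>0$ and $\varepsilon,\delta>0$ we have $\mathbb P(AX[\varepsilon\nu]\le b)\le e^{-\varepsilon T_\nu^A(b)}$, and*
$$\limsup_{\varepsilon\downarrow0}\ -\frac1\varepsilon\ln\mathbb P(AX[\varepsilon\nu]\le b+\delta\mathbf 1)\le T_\nu^A(b).$$

*Proof.* The event in the first assertion excludes every Poisson point with $Az\not\le b$, which gives the bound.

For the second assertion fix $\eta>0$. If $AX[\varepsilon\nu]\not\le b+\delta\mathbf 1$, then some point has $Az\not\le b$, or two points have $|z|>\eta$, or the sum of $\mathbf 1^TAz$ over the points with $|z|\le\eta$ exceeds $\delta$. The probability of this is at most
$$\varepsilon T_\nu^A(b)+\varepsilon^2\nu\{|z|>\eta\}^2+\frac\varepsilon\delta\int_{|z|\le\eta}\mathbf 1^TAz\,\nu(dz).$$
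Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$. □

**Theorem 3.1.** *Condition (3.1) holds if and only if*
$$(y,b)\mapsto\mathbb P(AX[t\nu_y]\le b)$$
*is logconcave on $D\times\mathbb R^m$ for every $A$ and every $t>0$.*

*Proof.* We begin with the sufficiency of (3.1). The condition is unchanged when $\nu_y$ is replaced by $t\nu_y$, so let $t=1$. We may also assume that $D$ is a closed segment.

Fix $A$ and $\varepsilon>0$, and put
$$B=[0,\varepsilon]^d,\qquad\varphi(z)=A(z-\varepsilon\mathbf 1)^+.$$
The components of $\varphi$ are nonnegative, continuous, convex and increasing, and they vanish on $B$. By (3.1) for the identity matrix, $\nu_y(B^c)$ is a finite convex function of $y$, so it is bounded on $D$. Let $N$ be an integer exceeding this bound. Let $Z_y$ have distribution $\nu_y/N$ on $B^c$, with the remaining mass at $0$. For every lower set $K\supseteq B$,

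$$\mathbb P(Z_y\in K)=1-\nu_y(K^c)/N. \tag{3.3}$$

Let $\mathcal F$ be the class of logconcave functions $f:D\times\mathbb R^m\to[0,1]$ that are increasing and upper semicontinuous in $b$. We claim that the operator
$$(Qf)(y,b):=\mathbb E\,f(y,b-\varphi(Z_y))$$
maps $\mathcal F$ into itself. Monotonicity is clear, and semicontinuity follows from Fatou's lemma.

To prove logconcavity, take $(y_0,b_0)$, $(y_1,b_1)$ and $\lambda$, and put $f_i=f(y_i,b_i)$. Since $Qf\le f$, we may assume $f_0,f_1>0$. Put $M=f_0^{1-\lambda}f_1^\lambda$, and for $0<s\le1$ define
$$K_i(s)=\{z\ge0:f(y_i,b_i-\varphi(z))\ge sf_i\},\qquad K(s)=\{z\ge0:f(y_\lambda,b_\lambda-\varphi(z))\ge sM\}.$$
These are lower sets. They contain $B$, because $\varphi$ vanishes there and $f(y_\lambda,b_\lambda)\ge M$. Moreover,
$$b_\lambda-\varphi(z_\lambda)\ge(1-\lambda)(b_0-\varphi(z_0))+\lambda(b_1-\varphi(z_1)),$$
so $K(s)\supseteq(1-\lambda)K_0(s)+\lambda K_1(s)$. Lemma 3.1 and (3.3) now yield

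$$\begin{aligned}
Qf(y_\lambda,b_\lambda)&\ge M\int_0^1\mathbb P(Z_{y_\lambda}\in K(s))\,ds\\
&\ge M\int_0^1\big[(1-\lambda)\mathbb P(Z_{y_0}\in K_0(s))+\lambda\mathbb P(Z_{y_1}\in K_1(s))\big]\,ds\\
&=M\Big[(1-\lambda)\frac{Qf(y_0,b_0)}{f_0}+\lambda\frac{Qf(y_1,b_1)}{f_1}\Big]\\
&\ge Qf(y_0,b_0)^{1-\lambda}\,Qf(y_1,b_1)^\lambda.
\end{aligned}$$

The equality uses $f(y_i,b_i-\varphi(z))\le f_i$, and the last step is the arithmetic-geometric mean inequality. This proves the claim.

Apply $Q$ exactly $N$ times to the indicator function of $\{b\ge0\}$. The result is the distribution function of a sum of $N$ independent copies of $\varphi(Z_y)$, and it is logconcave in $(y,b)$. The number of copies with $Z_y\ne0$ is binomial, and as $N\to\infty$ its distribution converges in total variation to the Poisson distribution with mean $\nu_y(B^c)$. Pointwise limits preserve logconcavity. Hence, if $\Pi_y$ is a Poisson process with intensity $\nu_y$,
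$$\mathbb P\Big(\sum_{z\in\Pi_y}A(z-\varepsilon\mathbf 1)^+\le b\Big)$$
is logconcave in $(y,b)$. As $\varepsilon\downarrow0$, these events decrease to $\{AX[\nu_y]\le b\}$. This proves sufficiency.

For necessity, apply logconcavity to the points $(y_i,b_i+\delta\mathbf 1)$, take logarithms, divide by $-t$, and let $t\downarrow0$. Lemma 3.2 gives
$$T^A_{\nu_{y_\lambda}}(b_\lambda+\delta\mathbf 1)\le(1-\lambda)T^A_{\nu_{y_0}}(b_0)+\lambda T^A_{\nu_{y_1}}(b_1).$$
Letting $\delta\downarrow0$ gives (3.1). □

### 3.2 Distributions with convex and logconvex tails.

We say that $\nu$ has *convex tails* if $T_\nu^A$ is convex for every $A$, and *logconvex tails* if $T_\nu^A$ is logconvex for every $A$. The second property implies the first. Both are preserved by nonnegative linear combinations of measures, the second by Hölder's inequality. The next lemma allows them to be verified along rays.

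**Lemma 3.3.** *Suppose that*
$$\nu(E)=\int\rho(d\omega)\int_0^\infty 1_E(s\omega)\,g_\omega(s)\,ds,$$
*where $\rho$ is a finite measure on the nonnegative unit vectors. If every $g_\omega$ is decreasing, then $\nu$ has convex tails. If every $g_\omega$ is logconvex, then $\nu$ has logconvex tails. For $d=1$, $\nu$ has convex tails if and only if it has a decreasing density.*

*Proof.* Put $\tau_\omega(s)=\int_0^\infty g_\omega(s+u)\,du$. This function is decreasing. It is convex in the first case and, by Hölder's inequality, logconvex in the second. We have
$$T_\nu^A(b)=\int_{A\omega\ne0}\tau_\omega\Big(\min_{i:(A\omega)_i>0}\frac{b_i}{(A\omega)_i}\Big)\rho(d\omega).$$
The minimum is concave in $b$. So the integrand is convex, respectively logconvex, and the integral inherits this property.

If $d=1$ and $\nu((b,\infty))$ is convex in $b$, then the negative of its derivative is a decreasing density of $\nu$. □

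A self-decomposable distribution has such a representation with $sg_\omega(s)$ decreasing [17, Theorem 15.10]. So every self-decomposable distribution on $\mathbb R_+^d$ has convex tails.

A generalized gamma convolution has a completely monotone, hence logconvex, Lévy density. This class contains the gamma, inverse Gaussian, lognormal, Pareto and positive stable distributions, and the Weibull distributions with shape at most one [3]. A vector with independent components from this class, and any nonnegative linear image of it, therefore has logconvex tails.

## 4 Convexity of the stochastic knapsack problem with dependent rows.

### 4.1 Convexity result for one-parameter groups.

The following theorem shows in particular that logconcavity in the capacities and logconcavity in the convolution parameter are equivalent properties of a semigroup, when both are required for all systems (2.4).

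**Theorem 4.1.** *Let $\nu$ be a Lévy measure on $\mathbb R_+^d$ and fix $q\in(0,1)$. The following are equivalent.*

(a) *$\nu$ has convex tails.*

(b) *$\mathbb P(AX[t\nu]\le b)$ is logconcave in $b$ for every $A$ and $t>0$.*

(c) *The function $G$ in (2.4) is logconcave on $[0,\infty)$ for every $A$, $c\ge0$ and $W>0$.*

(d) *Every instance of (2.3) generated by $\nu$ has a convex relaxed feasible set at level $q$.*

*Proof.* The equivalence of (a) and (b) is Theorem 3.1 with $D$ a single point.

(a)⇒(c). For $t>0$, let $\tilde\nu_t$ be the image of $t\nu$ under $z\mapsto tz$. Then $X[\tilde\nu_t]$ is distributed as $tX[t\nu]$, and
$$T^A_{\tilde\nu_t}(b)=t\,T^A_\nu(b/t).$$
This is the perspective of a convex function, so it is jointly convex in $(t,b)$. By Theorem 3.1, $H(t,b):=\mathbb P(tAX[t\nu]\le b)$ is jointly logconcave. Since
$$G(t)=H(t,\,tW-t^2c),$$
Lemma 2.1 shows that $G$ is logconcave on $(0,\infty)$.

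It remains to include $t=0$. The function $G$ is decreasing, so $G(\lambda t)\ge G((1-\lambda)s+\lambda t)\ge G(s)^{1-\lambda}G(t)^\lambda$ for $s,t>0$. As $s\downarrow0$ we have $G(s)\to1=G(0)$, because $W>0$.

(c)⇒(d). The function (2.3) is a product of logconcave functions.

(d)⇒(a). Fix $A$ and write $T=T_\nu^A$. We first show that

$$2T(b)\le T(b+c)+T(b-c)\qquad\text{whenever }c\ge0,\ b-c>0. \tag{4.1}$$

Suppose that this fails. Then there are a large $M>1$, a small $\delta>0$, and numbers $\alpha,\beta$ with
$$(M-1)T(b+c)+(M+1)T(b-c)<\alpha<\beta<2M\,T(b+\delta\mathbf 1).$$
Let $G$ be the function (2.4) with deterministic part $c/\varepsilon$ and capacity $b+Mc+\delta\mathbf 1$, so that
$$G(\varepsilon s)=\mathbb P\big(AX[\varepsilon s\nu]\le b+(M-s)c+\delta\mathbf 1\big).$$
By Lemma 3.2, for all small $\varepsilon$,
$$G(\varepsilon(M-1))\,G(\varepsilon(M+1))\ge e^{-\varepsilon\alpha},\qquad G(\varepsilon M)^2<e^{-\varepsilon\beta}.$$
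For small $\varepsilon$ there is also a positive integer $N$ with $N\varepsilon\alpha\le\ln(1/q)\le N\varepsilon\beta$.

Take two items and $2N$ groups, each with this function $G$. Item 1 has weight $\varepsilon(M-1)$ in the first $N$ groups and $\varepsilon(M+1)$ in the others. Item 2 has these weights interchanged. Then $(1,0)$ and $(0,1)$ belong to $\mathcal S$, while $F(\frac12,\frac12)=G(\varepsilon M)^{2N}<q$. This contradicts (d) and proves (4.1).

Next, the set $\{Az\not\le b\wedge b'\}$ is the union of $\{Az\not\le b\}$ and $\{Az\not\le b'\}$, and $\{Az\not\le b\vee b'\}$ is contained in their intersection. Hence $T(b)+T(b')\ge T(b\vee b')+T(b\wedge b')$. Given any $u$ with $b\pm u>0$, let $c$ be the vector with components $|u_i|$. Then
$$T(b+u)+T(b-u)\ge T(b+c)+T(b-c)\ge2T(b).$$
Thus $T$ is midpoint convex. It is locally bounded, so it is convex. □

**Corollary 4.1.** *Let $Y$ be an increasing Lévy process in $\mathbb R_+^d$ whose Lévy measure has convex tails, and let $K$ be a lower set. The probability that $Y$ stays in $K$ during $[0,t]$ is logconcave in $t$.*

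*Proof.* With the representation (3.2), this probability is the limit as $N\to\infty$ of $\mathbb P(a_k^TY(t)\le\beta_k+1/N,\ k\le N)$. Each of these functions is logconcave by Theorem 4.1. □

In the language of reliability theory, the exit time from $K$ has an increasing failure rate.

### 4.2 Convexity results for heterogeneous items.

We write $e^y=(e^{y_1},\dots,e^{y_r})$.

**Theorem 4.2.** *The function $(y,W)\mapsto\Phi(e^y,W)$ defined by (2.5) is logconcave on $\mathbb R^r\times\mathbb R^m$ for all $A$ and all $c^k\ge0$ if and only if every $\mu_k$ has logconvex tails.*

*Proof.* The family $\nu_y=\sum_ke^{y_k}\mu_k$ has the tail function

$$U(y,b)=\sum_ke^{y_k}T^A_{\mu_k}(b). \tag{4.2}$$

If the tails are logconvex, each term is jointly logconvex and hence convex. Theorem 3.1 shows that $\mathbb P(AX[\nu_y]\le b)$ is logconcave in $(y,b)$. Substitute the concave function $b=W-\sum_ke^{y_k}c^k$ and apply Lemma 2.1.

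Conversely, take all $c^k=0$. Multiplying $\nu_y$ by $t$ only translates $y$, so Theorem 3.1 shows that $U$ is convex. Let all $y_l$ with $l\ne k$ tend to $-\infty$. Then $e^{y_k}T(b)$ is convex, where $T=T^A_{\mu_k}$. Consequently
$$T(b_\lambda)\le\inf_{s\in\mathbb R}\big[(1-\lambda)e^{-\lambda s}T(b_0)+\lambda e^{(1-\lambda)s}T(b_1)\big]=T(b_0)^{1-\lambda}T(b_1)^\lambda.\qquad\square$$

**Corollary 4.2.** *If every $\nu_j$ in (2.2) has logconvex tails, then the constraints $F(x)\ge q$ and $0<x\le\mathbf 1$ define a convex set in the variables $(\ln x_1,\dots,\ln x_n,W)$, for every $q$.*

We now return to the original variables. Suppose that there are positive numbers $u_k,w_j$ and $\kappa\ge1$ such that

$$u_kw_j\le p_{kj}\le\kappa\,u_kw_j\qquad\text{for all }k,j. \tag{4.3}$$

The magnitudes of the items and of the factors are unrestricted, and $\kappa$ measures only the differences in composition. Define

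$$t(x)=\sum_jw_jx_j,\qquad y_k(x)=\sum_jw_jx_j\ln\frac{p_{kj}}{w_j},\qquad\hat p_k(x)=t(x)\,e^{y_k(x)/t(x)},$$

with $\hat p(0)=0$, and put $\hat F(x)=\Phi(\hat p(x),W)$. Specht's ratio [21] is

$$\sigma(\kappa):=\max_{0\le\theta\le1}\frac{1+\theta(\kappa-1)}{\kappa^\theta}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa},\qquad\sigma(1)=1.$$

**Theorem 4.3.** *Suppose that every $\mu_k$ has logconvex tails and that (4.3) holds. Then $\hat F$ is logconcave on $\mathbb R_+^n$, and the convex set $\hat{\mathcal S}=\{x\in[0,1]^n:\hat F(x)\ge q\}$ satisfies*

$$\mathcal S\subseteq\hat{\mathcal S}\subseteq\sigma(\kappa)\,\mathcal S. \tag{4.4}$$

*For every $q\in(0,1)$, $\kappa>1$ and $1\le s<\sigma(\kappa)$, there is an instance satisfying (4.3), with sizes that are sums of independent gamma variables of scale one, such that $\operatorname{conv}\mathcal S\not\subseteq s\mathcal S$.*

*Proof.* We begin with logconcavity. For $t>0$ and $y\in\mathbb R^r$, let $\nu_{t,y}$ be the image of $\sum_kte^{y_k/t}\mu_k$ under $z\mapsto tz$. Its tail function is $tU(y/t,b/t)$, the perspective of the convex function (4.2). By Theorem 3.1, $H(t,y,b):=\mathbb P(AX[\nu_{t,y}]\le b)$ is logconcave. Furthermore,
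$$\Phi(te^{y/t},W)=H\Big(t,\ y,\ tW-\sum_kt^2e^{y_k/t}c^k\Big).$$
The function $t^2e^{y_k/t}$ is the square of the positive convex function $te^{y_k/(2t)}$, so it is convex. By Lemma 2.1 the left side is logconcave in $(t,y)$. Since $t(x)$ and $y(x)$ are linear, $\hat F$ is logconcave on $\mathbb R_+^n\setminus\{0\}$. Segments starting at $0$ are covered by Theorem 4.1(c), because $\hat p(\lambda x)=\lambda\hat p(x)$.

We turn to (4.4). For $x\ne0$, the numbers $p_k(x)/t(x)$ and $\hat p_k(x)/t(x)$ are the arithmetic and geometric means of the $p_{kj}/w_j$ with weights $w_jx_j/t(x)$. Write $p_{kj}/w_j=u_k\kappa^{\theta_j}$ with $\theta_j\in[0,1]$, and average the inequalities $\kappa^{\theta_j}\le1+\theta_j(\kappa-1)$. Together with the arithmetic-geometric mean inequality, this gives
$$\hat p(x)\le p(x)\le\sigma(\kappa)\,\hat p(x).$$
Since $\Phi$ is decreasing in $p$,

$$F(x)\le\hat F(x)\le F(x/\sigma(\kappa)), \tag{4.5}$$

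which implies (4.4).

Finally we construct the instance. Choose a rational number $\theta=l/r\in(0,1)$ with

$$s\kappa^\theta<1+\theta(\kappa-1). \tag{4.6}$$

Let $n=r$, and let $(\pi_{kj})$ be a circulant matrix having $l$ entries $\kappa$ and $r-l$ entries $1$ in each row and column. Take $d=rN$, and let $\mu_k$ have density $e^{-z}/z$ on each of its own $N$ coordinate axes. Set $c^k=0$ and $p_{kj}=\pi_{kj}Le^L/N$, where $L$ and $N$ will be large. Then (4.3) holds. At a point $x\ne0$, the coordinates $\eta_{k1},\dots,\eta_{kN}$ of factor $k$ are independent gamma variables with shape $p_k(x)$ and scale one.

The rows are
$$\eta_{1i_1}+\dots+\eta_{ri_r}\le rL+\omega\qquad\text{for all }(i_1,\dots,i_r)\in\{1,\dots,N\}^r,$$
with $\omega\in\mathbb R$ to be chosen. Together they say that $\sum_k(\max_i\eta_{ki}-L)\le\omega$.

Put $\pi_k(x)=\sum_j\pi_{kj}x_j$. Since $1/\Gamma(p)\sim p$ as $p\downarrow0$, for $a>-L$ we have
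$$\lim_{N\to\infty}\mathbb P\big(\max_i\eta_{ki}-L\le a\big)=\exp\Big(-\pi_k(x)\,Le^L\int_{L+a}^\infty\frac{e^{-z}}z\,dz\Big).$$
As $L\to\infty$, this continuous distribution function tends to $\exp(-\pi_k(x)e^{-a})$, which is that of a standard Gumbel variable plus $\ln\pi_k(x)$. Therefore
$$\lim_{L\to\infty}\lim_{N\to\infty}F(x)=\Lambda\Big(\omega-\sum_k\ln\pi_k(x)\Big),$$
where $\Lambda$ is the continuous, strictly increasing distribution function of a sum of $r$ independent standard Gumbel variables.

At each unit vector, $\sum_k\ln\pi_k=r\theta\ln\kappa$. At $\bar x/s$, where $\bar x=\mathbf 1/r$, the sum equals $r\ln[(1+\theta(\kappa-1))/s]$, which is larger by (4.6). So we can choose $\omega$ such that the limit exceeds $q$ at the unit vectors and is below $q$ at $\bar x/s$. For large $L$, and then large $N$, all unit vectors lie in $\mathcal S$ while their average $\bar x$ is not in $s\mathcal S$. □

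The inequalities (4.5) can be multiplied over independent groups of rows. Hence (4.4) also holds when each group satisfies (4.3) with its own $u$ and $w$. The case $s=1$ of the construction shows that exact convexity in $x$ can fail for every $\kappa>1$.

### 4.3 Convexity result for the multiperiod problem.

For nested rows, exact convexity holds without any condition like (4.3).

Call a pair $(u,v)$ of bounded nonnegative Borel functions on $\mathbb R$ *ordered* if $u$ is decreasing, $v$ vanishes where $u$ does, and $v/u$ is increasing on $\{u>0\}$. The next lemma combines Theorem 4.1 with a standard property of the reversed hazard rate order (see [20, Section 1.B]), whose proof we include.

**Lemma 4.1.** *Let $Y$ be a compound Poisson process with a decreasing Lévy density, and put $P_sf(x)=\mathbb Ef(x+Y(s))$. If $(u,v)$ is ordered, then so is $(P_su,P_sv)$ for every $s\ge0$.*

*Proof.* The function $P_su$ is decreasing, and $\mathbb P(Y(s)=0)\,u\le P_su\le u$. Thus $\{P_su>0\}=\{u>0\}$, and $P_sv$ vanishes outside this set.

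Let $\gamma_x$ be the distribution of $x+Y(s)$. The ratio $P_sv(x)/P_su(x)$ is the mean of $v/u$ under the probability measure proportional to $u\,d\gamma_x$. It suffices to show that these measures increase stochastically with $x$.

Let $x\le x'$ and $E=(-\infty,a]$. If $\gamma_x(E)=0$, then $\gamma_{x'}(E)=0$ and there is nothing to prove. Otherwise put $\beta=\gamma_{x'}(E)/\gamma_x(E)$ and $\Delta=\gamma_{x'}-\beta\gamma_x$, so that $\Delta(E)=0$. The distribution function of $Y(s)$ is logconcave by Lemma 3.3 and Theorem 4.1(b). Hence $\Delta((-\infty,z])\le0$ for $z\le a$, and $\Delta((-\infty,z])\ge0$ for $z\ge a$.

It follows that $\Delta(J\cap E)\le0\le\Delta(J\setminus E)$ for every interval $J$ unbounded to the left. Integrating over the level sets $J=\{u>\theta\}$ gives
$$\int_Eu\,d\gamma_{x'}\le\beta\int_Eu\,d\gamma_x,\qquad\int_{\mathbb R\setminus E}u\,d\gamma_{x'}\ge\beta\int_{\mathbb R\setminus E}u\,d\gamma_x.$$
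So the normalized mass of $E$ is no larger at $x'$ than at $x$. □

**Theorem 4.4.** *The function $\Psi$ in (2.6) is logconcave for all $m$, $c\ge0$ and $W>0$ if and only if $\nu$ has a decreasing density.*

*Proof.* For necessity take $m=1$, which gives Theorem 4.1(c) for the matrix $A=(1)$. The proof of (c)⇒(d)⇒(a) uses one matrix at a time. So $\nu((b,\infty))$ is convex in $b$, and $\nu$ has a decreasing density.

For sufficiency let $g$ be the density. The compound Poisson processes with the decreasing Lévy densities
$$\min(g(z),N)+2cN^2\,1_{\{z\le1/N\}}$$
converge to $Y$ in finite-dimensional distributions. By Lemma 2.1 we may thus assume that $c=0$ and that $g$ is bounded and integrable. Since $Y$ is increasing, we may replace $W_i$ by $\min_{l\ge i}W_l$ and assume $W_1\le\dots\le W_m$.

On bounded Borel functions we have $P_s=e^{s\mathcal L}$, where
$$\mathcal Lf(x)=\int_0^\infty(f(x+z)-f(x))\,g(z)\,dz$$
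is a bounded operator. Let $I_i$ be multiplication by the indicator function of $(-\infty,W_i]$. With $s_i=t_i-t_{i-1}$ and $t_0=0$,
$$\Psi(t)=(P_{s_1}I_1P_{s_2}I_2\cdots P_{s_m}I_m1)(0).$$
This function is smooth and positive. Differentiation with respect to $t_i$ replaces $I_i$ by $-C_i$, where $C_i=I_i\mathcal L-\mathcal LI_i$. (For $i=m$, use $\mathcal L1=0$.) Explicitly,

$$C_if(x)=1_{\{x\le W_i\}}\int_{W_i}^\infty f(w)\,g(w-x)\,dw. \tag{4.7}$$

Put $u_m=1$, and for $0\le i<j\le m$ put
$$u_i=P_{s_{i+1}}I_{i+1}\cdots P_{s_m}I_m1,\qquad v_{ij}=P_{s_{i+1}}I_{i+1}\cdots P_{s_j}C_ju_j.$$
Thus $v_{ij}$ is obtained from $u_i$ by replacing $I_j$ with $C_j$. On $(-\infty,W_j]$, the function $u_j$ is positive and decreasing, while $C_ju_j$ is increasing because $g$ is decreasing. So $(I_ju_j,C_ju_j)$ is ordered. The operators $I_l$ preserve ordered pairs, and so do the $P_s$ by Lemma 4.1. Hence $(u_i,v_{ij})$ is ordered.

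Let $h=-\ln\Psi$, and denote partial derivatives of $h$ and $\Psi$ by subscripts. We first show that $h_{ij}\le0$ for $1\le i<j$. Let $\mathcal E$ be the positive linear functional $\mathcal Ef=(P_{s_1}I_1\cdots I_{i-1}P_{s_i}f)(0)$. Then
$$\Psi=\mathcal E(I_iu_i),\quad-\Psi_i=\mathcal E(C_iu_i),\quad-\Psi_j=\mathcal E(I_iv_{ij}),\quad\Psi_{ij}=\mathcal E(C_iv_{ij}).$$
Put $\beta=v_{ij}(W_i)/u_i(W_i)$. We have $v_{ij}\le\beta u_i$ to the left of $W_i$ and $v_{ij}\ge\beta u_i$ to the right. In view of (4.7), this gives $-\Psi_j\le\beta\Psi$ and $\Psi_{ij}\ge\beta(-\Psi_i)\ge0$. Therefore $\Psi\Psi_{ij}\ge\Psi_i\Psi_j$, that is, $h_{ij}\le0$.

Next, replacing $t$ by $t+\tau\mathbf 1$ with $\tau\ge0$ changes only $s_1$. Since $(u_0,v_{0j})$ is ordered and $Y(\tau)\ge0$,
$$h_j(t+\tau\mathbf 1)=\frac{P_\tau v_{0j}(0)}{P_\tau u_0(0)}\ge\frac{v_{0j}(0)}{u_0(0)}=h_j(t).$$
Thus $\sum_ih_{ij}\ge0$ for every $j$. For any $a\in\mathbb R^m$ we conclude that
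$$\sum_{i,j}h_{ij}a_ia_j=\sum_j\Big(\sum_ih_{ij}\Big)a_j^2-\sum_{i<j}h_{ij}(a_i-a_j)^2\ge0.$$
So $h$ is convex. □

The two sign conditions on the Hessian in this proof are those of $L^\natural$-convexity (see Murota [11]).

**Corollary 4.3.** *If $\nu$ has a decreasing density, the relaxed feasible set of the multiperiod problem is convex for all $w_{ij}\ge0$ and every $q$. The same holds for several independent resources, each with its own decreasing Lévy density.*

## 5 Examples.

**Project selection with a common factor.** Three projects use two resources. The consumption of project $j$ is $(\eta_{1j}+\eta_{3j},\ \eta_{2j}+\eta_{3j})$, where the $\eta_{kj}$ are independent gamma variables with shape $p_{kj}$ and arbitrary scales $\theta_k$. Let the shape vectors of the projects be $(2,1,1)$, $(1,2,1)$ and $(3,3,6)$. Condition (4.3) holds with $u=\mathbf 1$, $w=(1,1,3)$ and $\kappa=2$. With $t=x_1+x_2+3x_3$, the function $\hat F$ is the joint probability computed with the shapes
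$$\hat p(x)=t\,\big(2^{x_1/t},\ 2^{x_2/t},\ 2^{3x_3/t}\big).$$
Maximizing the value over $\hat{\mathcal S}$ is a convex program. Its optimum bounds that of (2.1) from above. It is also at most $\sigma(2)=2/(e\ln2)<1.062$ times the optimum over $\mathcal S$, whatever the scales, capacities and probability level.

**Dependent Poisson rows.** The gamma and Poisson families both give logconcave functions when the rows are independent, but they differ under dependence. Let $N_0,N_1,\dots,N_7$ be independent Poisson variables with means $128t,t,\dots,t$, and take the rows $N_0+N_i\le1$ for $i=1,\dots,7$. Then
$$G(t)=e^{-135t}\big(128t+(1+t)^7\big),\qquad(\ln G)''(1)=\frac{1344}{256}-\Big(\frac{576}{256}\Big)^2=\frac3{16}>0.$$
With gamma variables of shapes $128t,t,\dots,t$, the same rows give a logconcave function by Theorem 4.1.

**Sizes without a deterministic part.** In the scalar case with finite mean, the tail condition is necessary even if deterministic parts are excluded. Let $d=1$ and $0<\bar z=\int z\,\nu(dz)<\infty$, and let $\eta_0(t),\eta_1(t),\dots$ be independent copies of $X[t\nu]$. Then
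$$\mathbb P\Big(\sum_{k=0}^Na_k\eta_k(t)\le W\Big)$$
is logconcave in $t$ for all $N$, $a_k\ge0$ and $W>0$ if and only if $\nu$ has a decreasing density.

Sufficiency follows from Lemma 3.3 and Theorem 4.1. For necessity take $a_0=1$ and $a_k=c/(N\bar z)$ for $k\ge1$. By the law of large numbers the sum converges to $\eta_0(t)+ct$. Lemma 2.1 and the necessity argument of Theorem 4.4 then apply.

## References

[1] M. Abdel-Hameed, *Life distribution properties of devices subject to a Lévy wear process*, Mathematics of Operations Research **9** (1984), 606–614.

[2] F. G. Badía, C. Sangüesa, and A. Federgruen, *Log-concavity of compound distributions with applications in operational and actuarial models*, Probability in the Engineering and Informational Sciences **35** (2021).

[3] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Lecture Notes in Statistics 76, Springer, 1992.

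[4] J. D. Esary, A. W. Marshall, and F. Proschan, *Shock models and wear processes*, Annals of Probability **1** (1973), 627–649.

[5] B. Fortz and M. Poss, *Easy distributions for combinatorial optimization problems with probabilistic constraints*, Operations Research Letters **38** (2010), 545–549.

[6] Z. Gao, J. R. Birge, and V. Gupta, *Approximation schemes for multiperiod binary knapsack problems*, arXiv:2104.00034, 2021.

[7] R. Henrion and C. Strugarek, *Convexity of chance constraints with independent random variables*, Computational Optimization and Applications **41** (2008), 263–276.

[8] G. Livshyts, A. Marsiglietti, P. Nayar, and A. Zvavitch, *On the Brunn–Minkowski inequality for general measures with applications to new isoperimetric-type inequalities*, Transactions of the American Mathematical Society **369** (2017), 8725–8742.

[9] A. W. Marshall and M. Shaked, *Multivariate shock models for distributions with increasing hazard rate average*, Annals of Probability **7** (1979), 343–358.

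[10] E. Milman and L. Rotem, *Complemented Brunn–Minkowski inequalities and isoperimetry for homogeneous and non-homogeneous measures*, Advances in Mathematics **262** (2014), 867–908.

[11] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[12] P. Nayar and T. Tkocz, *On a Loomis–Whitney type inequality for permutationally invariant unconditional convex bodies*, arXiv:1103.6232, 2011.

[13] A. Prékopa, *On logarithmic concave measures and functions*, Acta Scientiarum Mathematicarum (Szeged) **34** (1973), 335–343.

[14] A. Prékopa, *Programming under probabilistic constraints with a random technology matrix*, Mathematische Operationsforschung und Statistik **5** (1974), 109–116.

[15] A. Prékopa and T. Szántai, *A new multivariate gamma distribution and its fitting to empirical streamflow data*, Water Resources Research **14** (1978), 19–24.

[16] C. Sangüesa, F. G. Badía, and J. H. Cha, *Preservation of ageing classes in deterioration models with independent increments*, Journal of Inequalities and Applications (2014), article 200.

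[17] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.

[18] T. H. Savits, *A multivariate IFR class*, Journal of Applied Probability **22** (1985), 197–204.

[19] M. Shaked and J. G. Shanthikumar, *IFRA properties of some Markov jump processes with general state space*, Mathematics of Operations Research **12** (1987), 562–568.

[20] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.

[21] W. Specht, *Zur Theorie der elementaren Mittel*, Mathematische Zeitschrift **74** (1960), 91–98.

[22] K. Yoda and A. Prékopa, *Convexity and solutions of stochastic multidimensional knapsack problems with probabilistic constraints*, RUTCOR Research Report RRR 30-2012, Rutgers University, 2012.

[23] H. Zhang and A. Lisser, *Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables*, arXiv:2503.24153, 2025.
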